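# Shared Linear Representations Can Be Useless to Every Efficient Multi-Task Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL) with a shared $k$-dimensional linear representation in $\mathbb R^d$, maximum likelihood on $d$ tasks needs only $O(k\log d)$ samples per task, whatever the covariances of the Gaussian covariates. We show that, under lattice assumptions, no efficient algorithm comes close. Assume that Continuous Learning with Errors is exponentially hard. Then for every $C$ there is a constant $k$ such that no learner running in time $d^C$ improves by any constant on the worst-case risk of *separate ridge regressions*. This holds with polynomially many tasks, exact Gaussian noise, and covariates that are isotropic on task-specific subspaces of dimension up to $d^{1/k}$. The learner need not output a low-rank model. Every polynomial-time learner therefore needs polynomially many samples per task where logarithmically many suffice statistically. We also prove a superpolynomial gap from standard subexponential Learning with Errors, and extend the first result to full-rank covariances and to transfer learning.

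## 1 Introduction

Multi-task learning rests on the idea that related tasks can pool their data. In its basic model, Linear MTL, each of $T$ tasks provides $N$ samples

$$y_t^{(i)}=\langle x_t^{(i)},v_t^*\rangle+z_t^{(i)},\qquad v_t^*=B^*w_t^*,\tag{1}$$

and the representation $B^*\in\mathbb R^{d\times k}$ is shared. With enough tasks, the cost of learning $B^*$ is amortized and each task pays only for its own $k$ coefficients.

The statistical side of this picture is well understood (Baxter, 2000; Du et al., 2021; Aliakbarpour et al., 2024). It requires no relation between the covariate distributions of different tasks. For arbitrary centered Gaussian covariates, a rescaled maximum likelihood estimator has prediction error $\widetilde O(k(d+T)/(NT))$ (Proposition 5.1).

The likelihood is non-convex, however, and the guarantees for efficient methods are narrower (Table 1). Moment methods and alternating minimization work with $N\ll d$ for isotropic covariates. Zhang et al. (2024) allow task-dependent covariances but whiten each task, which takes $N\gtrsim d$. Ding, Du and Fang (2026) ask whether the statistical optimum can be reached by an efficient likelihood-based algorithm. They show that two-phase gradient descent (TPGD) reaches it when every design is a near-isometry of $\mathbb R^d$. That assumption forces $N\ge d$, so each task can already be solved alone.

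**Table 1.** Samples per task for a small constant prediction error when $T=d$.

| Method | Covariates | Samples per task | Time |
|---|---|---|---|
| Moments, alternating minimization (Tripuraneni et al., 2021; Thekumparampil et al., 2021; Niu et al., 2024) | isotropic, with diverse tasks | $\mathrm{poly}(k,\log d)$ | polynomial |
| Per-task whitening (Zhang et al., 2024) | task-dependent | $\gtrsim d$ | polynomial |
| TPGD (Ding et al., 2026) | near-isometric designs | $\ge d$ | polynomial |
| Maximum likelihood (Proposition 5.1) | arbitrary Gaussian | $O(k\log d)$ | unrestricted |
| **Lower bound (this work)** | isotropic on a subspace | $\Omega(d^{1/k})$, with $k=k(C)$ | $d^C$ |

This leaves the basic question open: *when tasks have different covariate distributions and too few samples to be solved alone, can an efficient algorithm always profit from a shared representation?*

We answer it negatively. Let the covariates of each task be standard Gaussian on an $m$-dimensional subspace that depends on the task. Ridge regression, which ignores all other tasks, has an explicit worst-case risk $r(m,N)\ge1-N/m$. We prove that efficient learners have worst-case risk at least $r(m,N)-o(1)$, although the risk of maximum likelihood tends to zero long before $N$ reaches $m$.

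The proof encrypts $T$ unrelated regression vectors and places the ciphertexts in the covariances. Decryption is a linear function of suitable features, and the secret key plays the role of the representation. The main difficulty is that linear decryption fails on a small fraction of ciphertexts. Hardness proofs for agnostic learning count these failures as label noise, but model (1) tolerates none of them. We show that the $k$ coefficients of a task can repair all of its failures. A second step converts the cryptographic noise into Gaussian label noise.

**Our Contributions.**

1. Under exponential hardness of Continuous LWE, separate ridge regression is optimal in the worst case among time-$d^C$ learners, already at constant rank (Theorem 5.2). The resulting gap in samples per task is exponential.
2. Under subexponential hardness of standard LWE, the same conclusion holds at polylogarithmic rank, even for perfectly diverse tasks (Theorem 5.4).
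3. The first result extends to full-rank covariances and to transfer learning (Corollaries 5.6 and 5.7).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The norm $\|\cdot\|$ is the Euclidean or operator norm. TV, KL and $W_2$ denote total variation distance, relative entropy and quadratic Wasserstein distance. Logarithms are natural unless a base is shown, and asymptotic notation refers to $d\to\infty$.

## 2 Related Work

**Multi-Task Learning and Transfer Learning.** Besides the methods in Table 1, trace-norm regularization is efficient for general covariates (Pontil and Maurer, 2013). Its guarantee depends on the Euclidean norms of the parameters, which are large in our instances. Aliakbarpour et al. (2024) give distribution-free sample bounds for shared linear representations without a bound on running time. Proposition 5.1 is a regression analogue of such bounds and uses standard methods. The closest hardness result for MTL is due to Bairaktari et al. (2023). They construct a Boolean concept class, with a shared subset of coordinates, that separates multi-task learning from attribute-efficient learning. Their result does not concern linear regression.

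**Hardness of Structured Regression.** Hardt et al. (2014) and Zhang et al. (2014) prove lower bounds for matrix completion and sparse regression when the output must have low rank or be sparse. Buhai et al. (2024) give evidence for a quadratic gap in improper sparse regression. Our learners may output arbitrary vectors.

**Cryptographic Hardness of Learning.** Treating decryption as a concept to be learned goes back to Kearns and Valiant (1994) and, for lattices, to Klivans and Sherstov (2009). We borrow a further idea from Daniely (2016): an oscillating function of a concentrated sum usually agrees with a low-degree polynomial, which is linear in monomial features. Alman and Williams (2017) use this idea for matrix rigidity. Diakonikolas et al. (2022) and Tiegel (2023) combine it with lattice assumptions for noisy halfspaces. Cosine labels built from Continuous LWE appear in Song et al. (2021). Our noise conversion follows the rejection-kernel approach of Brennan et al. (2018) and Lou et al. (2024). What we add is the rank-$k$ repair, the embedding into an exactly specified Gaussian model, and the sharp comparison with ridge regression.

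## 3 Problem Formulation

**Setup.** Fix $\sigma>0$. An *instance of rank $k$* consists of covariances $\Sigma_1,\dots,\Sigma_T\succeq0$ and vectors $v_t^*=B^*w_t^*$, where $B^*\in\mathbb R^{d\times k}$ and $\|v_t^*\|_{\Sigma_t}\le1$. The data follow (1), with independent $x_t^{(i)}\sim\mathcal N(0,\Sigma_t)$ and $z_t^{(i)}\sim\mathcal N(0,\sigma^2)$.

**Estimation Error.** A learner returns arbitrary vectors $\hat v_1,\dots,\hat v_T\in\mathbb R^d$. Its *risk* is the average excess prediction error

$$\mathbb E\,\frac1T\sum_{t=1}^T\|\hat v_t-v_t^*\|_{\Sigma_t}^2 .$$

For $\Sigma_t=I_d$ this is the expectation of the estimation error studied by Ding et al. (2026).

**Data Assumption.** Our lower bounds use the class $\mathcal I(k,m)$ of rank-$k$ instances in which every $\Sigma_t$ is an orthogonal projection of rank $m$. For $G\in\mathbb R^{N\times m}$ with i.i.d. standard Gaussian entries, define

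$$r(m,N)=\mathbb E\operatorname{tr}\big(mI_m+\sigma^{-2}G^\top G\big)^{-1}.$$

Since $G$ has rank at most $N$, we have $1-N/m\le r(m,N)\le1$.

Ridge regression with penalty $m\sigma^2\|v\|^2$, run on each task separately, has risk at most $r(m,N)$ on $\mathcal I(k,m)$. To see this, work in orthonormal coordinates on the range of $\Sigma_t$, where a task reads $y=Gu+z$ with $\|u\|\le1$. Ridge regression is the posterior mean for the prior $u\sim\mathcal N(0,I_m/m)$, so its Bayes risk is $r(m,N)$. By rotation invariance, its risk at a fixed $u$ is an increasing affine function of $\|u\|^2$. That function therefore equals $r(m,N)$ at $\|u\|=1$.

**Hardness Assumptions.** Learners and distinguishers are randomized Boolean circuits that read their real inputs rounded to finitely many bits. This covers algorithms with a corresponding running time. The *advantage* of a distinguisher is the absolute difference between its acceptance probabilities under two laws.

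A *CLWE sample* is a pair $(a,b)$ with $a\sim\mathcal N(0,I_n)$ and $b=\langle a,s\rangle+e \bmod 2\pi$. Here $e\sim\mathcal N(0,n^{-4})$, and the secret $s$, common to all samples, is uniform on the sphere of radius $6\sqrt n$. In a *null sample*, $b$ is uniform and independent of $a$.

**Assumption 3.1 (Exponential CLWE).** For some $c_0>0$, circuits of size $2^{c_0n}$ distinguish CLWE samples from null samples with advantage tending to zero as $n\to\infty$.

For these parameters, Bruna et al. (2021) give a polynomial-time quantum reduction from worst-case lattice problems to CLWE. Assumption 3.1 is the stronger, exponential-time form of CLWE hardness. We know of no algorithm for this problem with running time $2^{o(n)}$.

An *LWE sample* (Regev, 2009) is $(a,\langle a,s\rangle+e)$, with $a$ and the common secret $s$ uniform in $\mathbb Z_q^n$. Null samples again have a uniform second component. We require only that $4\le q\le n^{O(1)}$ and $\Pr(|e|\ge q/8)\le2^{-n}$, which Regev's parameters satisfy.

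**Assumption 3.2 (LWE in dimension $n(d)$).** We have $n=n(d)=\omega(\log d)$, and circuits of size $\mathrm{poly}(d)$ distinguish $n$-dimensional LWE samples from null samples with advantage $o(1)$.

## 4 Reduction Algorithm

The reduction has two phases, which are linked by the following object.

**Definition 4.1.** A *$(D,k,M,T)$-source* is a pair of laws $\mathsf P,\mathsf Q$ for an array $(\phi_{ti},\xi_{ti})_{t\in[T],i\in[M]}$, with features $\phi_{ti}$ in the unit ball of $\mathbb R^D$. Under both laws,

$$\xi_{ti}=\zeta_{ti}+\tau g_{ti},$$

where $0\le\tau=o(1)$ and the $g_{ti}$ are i.i.d. standard Gaussians, independent of all other underlying variables. For a fixed law $\nu$ on $[-2,2]$ with mean $0$ and variance $1$, we require the following.

- **[Q]** Under $\mathsf Q$, the $\zeta_{ti}$ are i.i.d. with law $\nu$ and independent of the features.
- **[P1]** Under $\mathsf P$, a random secret determines a subspace $S\subseteq\mathbb R^D$ of dimension at most $k$. Given the secret, there are i.i.d. tuples $(\theta_t,\phi_{t1},\dots,\phi_{tM})$ with $\theta_t\in S$, and $\zeta_{ti}=\langle\phi_{ti},\theta_t\rangle$.
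- **[P2]** Under $\mathsf P$, the array $(\zeta_{ti})$ can be coupled to an i.i.d. $\nu$ array so that their largest entrywise difference tends to zero in probability.

The constants $L\in\mathbb N$ and $\rho\in(0,1)$ below are chosen in Appendix A.1.

> **Algorithm 1: From a learner to a distinguisher**
>
> *Phase I.* Convert the lattice samples into an array $(\phi_{ti},\xi_{ti})$ with $M=mL$. Index it by $i=(j,l)\in[m]\times[L]$.
>
> *Phase II.*
> 1. For each $t$, define $A_t\in\mathbb R^{m\times D}$ and $\tilde u_t\in\mathbb R^m$ by
> $$A_t(j,\cdot)=\frac1{2L\sqrt m}\sum_l\phi_{tjl}^\top,\qquad \tilde u_t(j)=\frac{\rho}{\sqrt{mL}}\sum_l\xi_{tjl}.$$
> 2. Set $U_t^\top=\big[A_t,\ (I_m-A_tA_t^\top)^{1/2},\ 0\big]\in\mathbb R^{m\times d}$.
> 3. Draw a standard Gaussian $G_t\in\mathbb R^{N\times m}$. Abort if $\tau^2\|G_t\|^2>m\sigma^2/2$. Take the rows of $G_tU_t^\top$ as covariates, with responses
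> $$y_t\sim\mathcal N\big(G_t\tilde u_t,\ \sigma^2I_N-\rho^2\tau^2G_tG_t^\top/m\big).$$
> 4. Run the learner. Let $\hat u_t$ be the projection of $U_t^\top\hat v_t$ onto the unit ball.
> 5. Accept with probability $\min\{1,\frac1{4T}\sum_t\|\hat u_t-\tilde u_t\|^2\}$.

*Phase I (Hiding the Representation).* For CLWE, the message attached to $a$ is $\sqrt2\cos\langle a,s\rangle$, and the features are the monomials in $a$ of degree up to a small multiple of $n$. The Taylor polynomial of the cosine decodes the message unless $|\langle a,s\rangle|$ is unusually large. Many tasks contain such an outlier, but with high probability none contains $k$ of them. Each task adds $k-1$ further monomials to the Taylor polynomial and uses their coefficients to interpolate its own outliers. All decoders then lie in one $k$-dimensional space.

*Phase II (Building Gaussian Tasks).* Step 1 makes the regression vectors nearly Gaussian. Step 2 makes each covariance an orthogonal projection, and Step 3 completes the noise to exactly $\mathcal N(0,\sigma^2I_N)$. Under $\mathsf P$, the learner sees an instance of $\mathcal I(k,m)$. Under $\mathsf Q$, it sees unrelated tasks, on which ridge regression is essentially Bayes optimal.

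## 5 Theoretical Analysis

### 5.1 Multi-Task Learning

We begin with the statistical benchmark. From the first $\lceil N/2\rceil$ samples of each task, compute any $(\tilde B,\tilde W)$ whose residual sum of squares exceeds that of $(B^*,W^*)$ by at most $1$. A near-minimizer of the residual sum of squares qualifies. Output $\hat v_t=\hat c_t\tilde B\tilde w_t$, where the scalar $\hat c_t$ is fitted by least squares on the remaining samples of task $t$.

**Proposition 5.1.** *For $N\ge8$ and every instance of rank $k$, this estimator has risk*

$$O\Big((1+\sigma^2)\frac{k(d+T)\log(NT)}{NT}\Big).$$

Our main theorem says that, in the worst case, efficient learners obtain none of this gain.

**Theorem 5.2.** *Under Assumption 3.1, for every $C\ge1$ there is an integer $k$ such that the following holds for all $\varepsilon,\sigma>0$ and all sufficiently large $d$. If*

$$T,N\le d^C\qquad\text{and}\qquad\log^2d\le m\le d^{1/k},\tag{2}$$

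*then every learner of size at most $d^C$ has risk at least $r(m,N)-\varepsilon$ on some instance of $\mathcal I(k,m)$.*

Separate ridge regression matches this bound up to $\varepsilon$, for every $N$ and $\sigma$. To see the size of the gap, take $T=d$ and $m=\lfloor d^{1/k}\rfloor$. Maximum likelihood has risk $o(1)$ once $N=\omega(\log d)$. Learners of size $d^C$ have worst-case risk at least $1-o(1)$, that of the zero predictor, as long as $N=o(d^{1/k})$.

The classes $\mathcal I(k,m)$ increase with $k$, so the next statement is immediate.

**Corollary 5.3.** *Under Assumption 3.1, let $k\to\infty$ arbitrarily slowly, $\log^2d\le m\le d^{o(1)}$ and $T,N\le\mathrm{poly}(d)$. The worst-case risk of every polynomial-size learner on $\mathcal I(k,m)$ is at least $r(m,N)-o(1)$.*

A different Phase I gives a result from standard LWE.

**Theorem 5.4.** *Under Assumption 3.2, let $k=\lceil n\log^5n/\log d\rceil$. For all $C\ge1$ and $\varepsilon,\sigma>0$, and all sufficiently large $d$, the conclusion of Theorem 5.2 holds whenever (2) does.*

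Suppose LWE resists circuits of size $2^{n^\alpha}$ for some $\alpha\in(1/2,1)$. Taking $n=\lceil(\log d)^{1/\alpha}\log\log d\rceil$ gives

$$k=(\log d)^{1/\alpha-1+o(1)},\qquad d^{1/k}=\exp\big((\log d)^{2-1/\alpha-o(1)}\big).$$

Thus $\mathrm{poly}(k,\log d)$ samples per task do not suffice for efficient learners. If LWE resists circuits of size $2^{\Omega(n)}$, one can take $k=O((\log\log d)^6)$.

**Remark 5.5 (Diversity and curricula).** With probability $1-o(1)$, the parameters $v_t^*$ in the proof of Theorem 5.4 take only $k$ values. These values are orthogonal, of equal length, and equally likely. For $T\gg k\log k$, the lower bound therefore holds even when $B^*W^*$ has condition number $1+o(1)$, the best case of the usual task diversity assumption.

These instances become easy if a curriculum presents the tasks grouped by parameter value. One can then take $W^*$ to be the known membership matrix, and ordinary least squares over $B$ meets the hypothesis of Proposition 5.1.

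The hardness does not depend on the covariances being singular.

**Corollary 5.6.** *For some $C'=C'(C)$, Theorem 5.2 also holds for the class of rank-$k$ instances with $\Sigma_t=\Pi_t+d^{-C'}I_d$, where each $\Pi_t$ is an orthogonal projection of rank $m$.*

### 5.2 Transfer Learning

An *environment* is a law on pairs $(\Sigma,v^*)$ such that $\Sigma$ is an orthogonal projection of rank $m$, $\|v^*\|_\Sigma\le1$, and $v^*$ lies in a fixed subspace of dimension at most $k$. A transfer learner receives $N$ samples from each of $T-1$ source tasks and from one target task. All tasks are drawn independently from the environment. The learner returns a predictor for the target.

**Corollary 5.7.** *Under Assumption 3.1, for every $C\ge1$ there is an integer $k$ such that the following holds for all $\varepsilon,\sigma>0$ and all sufficiently large $d$. Under (2), every transfer learner of size at most $d^C$ has expected target risk at least $r(m,N)-\varepsilon$ in some environment.*

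## 6 Conclusion

Under lattice assumptions, a shared linear representation alone does not let an efficient algorithm profit from other tasks. Some further hypothesis, such as a condition on the designs or a norm bound on the parameters, is necessary for computation, although none is needed statistically.

Our bounds are conditional, and they reach $d^{1/k}$ samples per task with $k$ depending on the running time. We do not know whether efficient learners can be forced to use $d^{1-o(1)}$ samples per task, or whether polynomial hardness of LWE suffices.

## A Appendix

We describe the reductions in exact arithmetic. They use elementary functions, square roots of well-conditioned matrices, and comparisons of continuous random variables with thresholds. Working with polynomially many bits therefore changes their acceptance probabilities by $o(1)$. For large $d$, a learner of size $d^C$ yields a distinguisher of size at most $d^{C_1}$, where $C_1$ depends only on $C$.

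### A.1 Proof of Phase II

**Lemma A.1.** *Fix $C,\varepsilon,\sigma$ and $\nu$. There are constants $L,\rho$ with the following property. Along a sequence $d\to\infty$, let $T,N\le d^C$, $m\ge\log^2d$ and $D+m\le d$. Suppose a learner has risk at most $r(m,N)-\varepsilon$ on all of $\mathcal I(k,m)$. Then Phase II distinguishes the two laws of any $(D,k,mL,T)$-source with advantage at least $\varepsilon/8-o(1)$.*

*Proof.* Write $r=r(m,N)$.

**Constants.** Risks are nonnegative, so $r\ge\varepsilon$. If $N>m+1$, Lemma C.1 gives $r\le\sigma^2m/(N-m-1)$. In all cases, then, $N\le Km$ with $K=2+\sigma^2/\varepsilon$. Define $\gamma>0$ by

$$2\gamma\big(1+\sqrt K/\sigma\big)=\varepsilon/2 .$$

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with law $\nu$. The sums $L^{-1/2}\sum_{l\le L}\zeta_l$ have variance $1$ and converge in law to $\mathcal N(0,1)$, so they converge in $W_2$. Choose $L$ and $\rho\in(0,1)$ such that $\rho L^{-1/2}\sum_{l\le L}\zeta_l$ is within $\gamma$ of $\mathcal N(0,1)$ in $W_2$.

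**The simulated data.** Since $\|A_t\|\le1/2$, the matrix $U_t$ is well defined and $U_t^\top U_t=I_m$. Define $u_t$ as $\tilde u_t$ is defined, with $\zeta$ in place of $\xi$. Then $\tilde u_t-u_t\sim\mathcal N(0,\rho^2\tau^2I_m/m)$, independently of the features, the $\zeta_{ti}$ and the $\theta_t$.

Under either law, with probability $1-o(1)$, all $t$ satisfy

$$\|G_t\|\le(\sqrt K+2)\sqrt m,\qquad\|\tilde u_t-u_t\|\le2\tau,\qquad\|u_t\|\le\frac{1+\rho}2.\tag{3}$$

The first two bounds follow from Gaussian concentration and $T\exp(-\Omega(m))=o(1)$. For an i.i.d. $\nu$ array, $\|u_t\|^2$ is an average of $m$ independent variables in $[0,4L]$ with mean $\rho^2$. Hoeffding's inequality gives the third bound with constant slack, and [P2] transfers it to $\mathsf P$.

Under $\mathsf P$, reset $\theta_t$ to $0$ whenever the third bound fails for task $t$. This preserves [P1] and changes the law by $o(1)$ in TV.

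On the event (3), the algorithm does not abort for large $d$. The two independent noise terms in $y_t-G_tu_t$ then have covariances adding up to $\sigma^2I_N$. Up to $o(1)$ in TV, the learner therefore receives

$$y_t=G_tu_t+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_N),$$

with the $z_t$ independent of each other and of all $(G_t,U_t,u_t,\theta_t)$. In this exact experiment, put

$$\mathcal E=\mathbb E\,\frac1T\sum_t\|\hat u_t-u_t\|^2 .$$

The vectors $\hat u_t$ and $u_t$ are uniformly bounded. By (3), the acceptance probability is $\mathcal E/4+o(1)$ under either law.

**The law $\mathsf P$.** Set $\Sigma_t=U_tU_t^\top$ and $v_t^*=(2\rho\sqrt L\,\theta_t,0)\in\mathbb R^d$. Then $U_t^\top v_t^*=u_t$, and all $v_t^*$ lie in a subspace of dimension at most $k$. Given the features and the $\theta_t$, the data come from this instance of $\mathcal I(k,m)$. Since $u_t$ is in the unit ball,

$$\|\hat u_t-u_t\|\le\|U_t^\top(\hat v_t-v_t^*)\|=\|\hat v_t-v_t^*\|_{\Sigma_t}.$$

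Hence

$$\mathcal E\le r-\varepsilon.\tag{4}$$

**The law $\mathsf Q$.** All features, and all data of the other tasks, are independent of $(u_t,G_t,z_t)$. So $\hat u_t$ is a randomized estimator based on $(G_t,y_t)$. Coupling coordinatewise, $u_t$ is within $\gamma$ of $\mathcal N(0,I_m/m)$ in $W_2$. Lemma B.1 and $r\le1$ give

$$\mathcal E\ge r-2\gamma\big(1+\sqrt K/\sigma\big)=r-\varepsilon/2 .$$

Comparing with (4) proves the lemma. ∎

The learner's guarantee was used only in (4), which averages a bounded loss over the instances produced by $\mathsf P$. It is therefore enough for the guarantee to hold on average over these instances, or on a set of them of probability $1-o(1)$.

### A.2 Proof of Theorem 5.2

We construct Phase I from CLWE.

**Parameters.** Let $n=\lceil C_2\log_2d\rceil$ with $C_2=\max\{C_1/c_0,\,2C+4\}$. Then $d^{C_1}\le2^{c_0n}$, and $TM\le2^{n/2}$ for large $d$.

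Choose a constant $\beta\in(0,1/2)$ so small that $(\mathrm e/\beta)^{2\beta n}\le\sqrt d$ for large $d$. Let $\delta=\delta(\beta)$ be as in Lemma B.2, and set

$$\ell=\lceil\beta n\rceil,\qquad k=\lceil200/\delta^2\rceil,\qquad\tau=n^{-1/2},\qquad f=\sqrt2\cos .$$

The integer $k$ depends only on $C$ and $c_0$. Let $\nu$ be the law of $f$ at a uniform angle, and take $L,\rho$ from Lemma A.1.

**The map.** Take $TM$ samples $(a_{ti},b_{ti})$. Compute $\xi_{ti}$ from $b_{ti}$ by Lemma B.3. Set $\phi_{ti}=\phi(a_{ti})$, where, for multi-indices $\mu\in\mathbb Z_{\ge0}^n$,

$$\phi(a)=\exp(-5n)\,\mathbf 1\{\|a\|^2\le10n\}\,\big(a^\mu/\sqrt{\mu!}\big)_{|\mu|\le\ell+k}.$$

The identity $\sum_\mu a^{2\mu}/\mu!=\exp(\|a\|^2)$ shows that $\|\phi(a)\|\le1$. For large $d$ we have $\ell+k\le2\beta n\le n$, so

$$D=\binom{n+\ell+k}{\ell+k}\le(\mathrm e/\beta)^{2\beta n}\le\sqrt d .$$

In particular, $D+m\le d$.

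**Null samples.** A uniform angle has the law of $\omega+e \bmod 2\pi$, with $\omega$ uniform and independent of $e$. By Lemma B.3, the array is within $TM2^{-n}=o(1)$ in TV of a law $\mathsf Q$ that satisfies [Q].

**CLWE samples.** Fix $s$. The phases $\omega_{ti}=\langle a_{ti},s\rangle$ are i.i.d. $\mathcal N(0,36n)$. Call task $t$ *good* if $\|a_{ti}\|^2\le10n$ for all $i$ and fewer than $k$ of its phases exceed $\delta n$ in modulus.

A single phase exceeds $\delta n$ in modulus with probability $\eta\le2\exp(-\delta^2n/72)$. Also $m\le d^{1/k}\le\exp(\delta^2n/200)$. Thus $M\eta\le\exp(-\delta^2n/200)$ for large $d$, and a task has $k$ such phases with probability at most

$$(M\eta)^k\le\exp(-n).$$

Since $\Pr(\|a\|^2>10n)\le2^{-n}$, all tasks are good with probability $1-o(1)$.

For a polynomial $P$ of degree at most $\ell+k$, define

$$\theta(P)=\exp(5n)\,\big(P^{(|\mu|)}(0)\,s^\mu/\sqrt{\mu!}\big)_{|\mu|\le\ell+k}.$$

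This map is linear in $P$. By the multinomial theorem, $\langle\phi(a),\theta(P)\rangle=P(\langle a,s\rangle)$ whenever $\|a\|^2\le10n$.

Let $\mathcal V$ be the space in Lemma B.2 and put $S=\theta(\mathcal V)$, so $\dim S\le k$. In a good task, every phase has modulus at most $6\sqrt{10}\,n\le20n$. Let $P_t\in\mathcal V$ be the polynomial that Lemma B.2 assigns to these phases, and set $\theta_t=\theta(P_t)$. For the other tasks set $\theta_t=0$.

This defines a law $\mathsf P$ that satisfies [P1]. In good tasks,

$$|\zeta_{ti}-f(\omega_{ti})|\le4^{-n},\qquad\|\theta_t\|\le\exp(5n)\,2^n\exp(\|s\|^2/2)\le\exp(24n).\tag{5}$$

The law of $\omega_{ti}\bmod2\pi$ has Fourier coefficients $\exp(-18nj^2)$, so it is within $2^{-n}$ of uniform in TV. Together with (5), this gives [P2].

By Lemma B.3, replacing each computed $\xi_{ti}$ by an independent $\mathcal N(f(\omega_{ti}),\tau^2)$ variable costs at most $TM2^{-n}$ in TV. When all tasks are good, moving the means to $\zeta_{ti}$ costs at most $TM4^{-n}/\tau$. The computed array is therefore within $o(1)$ of $\mathsf P$.

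**Conclusion.** Suppose the theorem fails for infinitely many $d$. By Lemma A.1, Algorithm 1 then distinguishes CLWE samples from null samples with advantage at least $\varepsilon/8-o(1)$. Its size is at most $2^{c_0n}$, contradicting Assumption 3.1. ∎

### A.3 Proof of Theorem 5.4

Condition (2) implies $k\le\log d$, and hence $n\le\log^2d$. Put

$$J=\lceil\log_2q\rceil,\qquad\Lambda=\frac{\log d\,\sqrt{\log n}}{k},\qquad R=\lceil\sqrt{n\Lambda}\,\rceil .$$

Then $\Lambda\ge1$ and $n\Lambda\le\log^2d/\log^{9/2}n$. In particular, $\Lambda=o(n)$.

**Encryption.** We use Regev's scheme. Given a sample $(a,b)$, encrypt $+1$ as $(a,c)=(a,b)$ and $-1$ as $(a,c)=(a,b+\lfloor q/2\rfloor)$. Decryption returns $+1$ exactly when $c-\langle a,s\rangle$ is at distance less than $q/4$ from $0$ in $\mathbb Z_q$. It is correct if $|e|<q/8$.

**Linear decryption.** Fix $s$. For $0\le j<J$, let $Z_j(a)$ count the $i\in[n]$ for which the $j$-th binary digit of $a_is_i\bmod q$ is $1$. Then

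$$\langle a,s\rangle\equiv\sum_j2^jZ_j(a)\pmod q .$$

Call a ciphertext *typical* if $|e|<q/8$ and $|Z_j(a)-\mathbb EZ_j|\le R$ for all $j$. Each $Z_j$ is a sum of $n$ independent bits. By Hoeffding's inequality, a ciphertext is atypical with probability at most

$$2J\exp(-2\Lambda)+2^{-n}\le3J\exp(-2\Lambda).$$

On typical ciphertexts each $Z_j$ takes at most $2R+1$ values. For each $c$, Lagrange interpolation on this grid expresses decryption as a polynomial in $Z_0,\dots,Z_{J-1}$ of total degree at most $2RJ$. Each $Z_j$ is linear in the one-hot encoding $\chi(a)\in\{0,1\}^{nq}$. Let $\mathbf e_c$ be the $c$-th basis vector of $\mathbb R^q$, and define

$$\psi(a,c)=\mathbf e_c\otimes(1,\chi(a))^{\otimes2RJ}.$$

Then there is a vector $h_s$ such that $\langle\psi(a,c),h_s\rangle$ equals the plaintext for every typical ciphertext. The norm of $\psi(a,c)$ does not depend on $(a,c)$.

**The map.** Let $\nu$ be uniform on $\{\pm1\}$ and let $\tau=0$. Draw i.i.d. signs $\xi_{ti}$ and encrypt each of them $k$ times, using fresh samples. Let $\phi_{ti}$ be the concatenation of the $k$ resulting vectors $\psi$, scaled to unit norm. Its dimension is $D=kq(nq+1)^{2RJ}$, so

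$$\log D=O\big(\sqrt{n\Lambda}\,\log^2n+\log\log d\big)=o(\log d).$$

Hence $D+m\le d$. With null samples the features are independent of the signs, so [Q] holds exactly.

**LWE samples.** Call $j\in[k]$ *good for task $t$* if all $M$ ciphertexts in the $j$-th block of that task are typical. Since $\exp(\Lambda)\ge m^{\sqrt{\log n}}\ge3JM$ for large $d$, a block fails to be good with probability at most $\exp(-\Lambda)$. These events are independent given $s$. The probability that some task has no good block is therefore at most

$$T\exp(-k\Lambda)=Td^{-\sqrt{\log n}}=o(1).$$

Let $\theta_t$ be $h_s$, rescaled to undo the normalization and placed in a uniformly random good block. If there is no good block, set $\theta_t=0$. This defines a law $\mathsf P$ that satisfies [P1]. With probability $1-o(1)$, every $\langle\phi_{ti},\theta_t\rangle$ equals its plaintext. So [P2] holds, and the computed array is within $o(1)$ of $\mathsf P$.

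If the theorem failed for infinitely many $d$, Lemma A.1 would now contradict Assumption 3.2. ∎

By symmetry, the chosen block is uniform on $[k]$. Together with the observation after Lemma A.1, this justifies Remark 5.5.

### A.4 Proofs of Corollaries 5.6 and 5.7

*Corollary 5.6.* In the setting of Appendix A.2, choose $C'$ such that $\lambda=d^{-C'}\le\exp(-50n)$. In Step 3, add an independent $\mathcal N(0,\lambda I_d)$ vector to every covariate and leave the responses unchanged. The analysis under $\mathsf Q$ is unaffected.

Under $\mathsf P$, compare these data with genuine data from the instance with parameters $v_t^*$ and covariances $U_tU_t^\top+\lambda I_d$. Condition on the original covariates and the added vectors. The two response laws then differ only in their means, so by (5) the KL divergence between the two data laws is at most

$$\frac{NT\lambda\max_t\|v_t^*\|^2}{2\sigma^2}\le\frac{2L}{\sigma^2}\,d^{2C}\exp(-2n)=o(1).$$

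The new instance is admissible, because $\|u_t\|^2+\lambda\|v_t^*\|^2\le1$ by (3). Its loss dominates the old loss. By Pinsker's inequality, (4) holds up to $o(1)$, and the contradiction follows as before. ∎

*Corollary 5.7.* Suppose a transfer learner has target risk below $r(m,N)-\varepsilon$ in every environment. Run it $T$ times, with each task in turn as the target. This gives a multi-task learner of size at most $d^{2C+1}$. Take the integer $k$ that Theorem 5.2 assigns to $2C+1$.

By [P1], given the secret, the tasks produced under $\mathsf P$ are i.i.d. from an environment. Hence (4) holds, and the contradiction follows as before. ∎

### A.5 Proof of Proposition 5.1

Put $N_1=\lceil N/2\rceil$, $N_2=N-N_1$, $Q=N_1T$ and $p=k(d+T)$. Let $h(B,W)\in\mathbb R^Q$ have entries $\langle x_t^{(i)},Bw_t-v_t^*\rangle$ for $i\le N_1$. Each entry is a quadratic polynomial in $p$ variables. Write $\tilde h=h(\tilde B,\tilde W)$ and $\tilde v_t=\tilde B\tilde w_t$.

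**In-sample error.** Condition on the covariates. Let $Y$ be the supremum of $|\langle z,u\rangle|$ over unit vectors of the form $u=\lambda h(B,W)$, where $z$ is the noise vector.

Two such vectors are within $Q^{-1/2}$ of each other if they give the same signs to all polynomials $\lambda h_i-j/Q$ with $i\in[Q]$ and integers $|j|\le Q$. By Lemma C.3, these vectors have a $Q^{-1/2}$-net of size $Q^{O(p)}$. Hence $\mathbb EY^2=O(\sigma^2p\log Q)$.

The inequality $\|z-\tilde h\|^2\le\|z\|^2+1$ gives $\|\tilde h\|^2\le2Y\|\tilde h\|+1$. Therefore $\|\tilde h\|^2\le4Y^2+2$.

**Out-of-sample error.** Define $h'$ from an independent copy of the covariates. For $u\in(0,1)$, let $I_i=\mathbf 1\{h_i^2>u\}$ and $I_i'=\mathbf 1\{h_i'^2>u\}$. Given both samples, Lemma C.3 shows that $(I,I')$ takes at most $H=Q^{O(p)}$ values as $(B,W)$ varies.

Swap each covariate with its copy independently with probability $1/2$. This preserves the joint law. Since $\frac12(\exp(1/4)+\exp(-1/2))<1$, each fixed pattern satisfies

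$$\mathbb E_{\rm swap}\exp\Big(\frac14\sum_i(I_i'-2I_i)\Big)\le1 .$$

By Jensen's inequality, $\mathbb E\sup_{B,W}\sum_i(I'_i-2I_i)\le4\log H$. Evaluating at $(\tilde B,\tilde W)$ and integrating over $u$ gives

$$\mathbb E\sum_i\min\{1,h_i'(\tilde B,\tilde W)^2\}\le2\,\mathbb E\|\tilde h\|^2+4\log H .$$

A standard Gaussian has modulus at least $1$ with probability greater than $0.3$. So the left side is at least $0.3N_1\sum_t\mathbb E\min\{1,\|\tilde v_t-v_t^*\|_{\Sigma_t}^2\}$.

Let $\Delta_t=\min_{c\in\mathbb R}\|c\tilde v_t-v_t^*\|_{\Sigma_t}^2$. Comparing with $c=0$ and $c=1$, we obtain

$$\frac1T\sum_t\mathbb E\Delta_t=O\Big((1+\sigma^2)\frac{p\log Q}{Q}\Big).$$

**Rescaling.** If $\|\tilde v_t\|_{\Sigma_t}=0$, the risk on task $t$ is $\Delta_t$. Otherwise, a fresh response is the optimal multiple of $\langle x,\tilde v_t\rangle$ plus an independent Gaussian of variance $\Delta_t+\sigma^2$. By Lemma C.1 with $m=1$, scalar least squares has conditional risk

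$$\Delta_t+\frac{\Delta_t+\sigma^2}{N_2-2}\le2\Delta_t+O(\sigma^2/N).$$

Averaging over $t$ and using $1/N\le p/(NT)$ completes the proof. ∎

## B Technical Lemmas

**Lemma B.1 (Nearly Gaussian priors).** *Let the law of $u$ be within $\gamma$ of $\mathcal N(0,I_m/m)$ in $W_2$. Let $y=Gu+z$, where $G\in\mathbb R^{N\times m}$ is standard Gaussian, $z\sim\mathcal N(0,\sigma^2I_N)$, and $u,G,z$ are independent. Every randomized estimator $\hat u(G,y)$ satisfies*

$$\big(\mathbb E\|\hat u-u\|^2\big)^{1/2}\ge\sqrt{r(m,N)}-\gamma-\frac\gamma\sigma\sqrt{N/m}.$$

*Proof.* By conditioning on its randomness, we may assume that $\hat u$ is deterministic. Couple $u$ with $u^\circ\sim\mathcal N(0,I_m/m)$, independently of $(G,z)$, so that $\mathbb E\|u-u^\circ\|^2\le\gamma^2$. Put $y^\circ=Gu^\circ+z$. Conditioning on $(u,u^\circ,G)$ and applying data processing gives

$$\mathrm{KL}\big(\mathrm{Law}(u^\circ,G,y)\,\|\,\mathrm{Law}(u^\circ,G,y^\circ)\big)\le\frac{\mathbb E\|G(u-u^\circ)\|^2}{2\sigma^2}\le\frac{N\gamma^2}{2\sigma^2}.$$

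Let $\pi$ be the conditional law of $u^\circ$ given $(G,y)$. Let $\pi^\circ$ be the posterior in the Gaussian model, evaluated at the same $(G,y)$. It is Gaussian with covariance

$$\Gamma=(mI_m+\sigma^{-2}G^\top G)^{-1}\preceq I_m/m .$$

The chain rule gives $\mathbb E\,\mathrm{KL}(\pi\|\pi^\circ)\le N\gamma^2/(2\sigma^2)$. By Lemma C.2, $\mathbb E\,W_2^2(\pi,\pi^\circ)\le N\gamma^2/(m\sigma^2)$.

For each $(G,y)$, the triangle inequality for $W_2$ gives

$$\Big(\int\|\hat u-x\|^2\,d\pi(x)\Big)^{1/2}+W_2(\pi,\pi^\circ)\ge\sqrt{\operatorname{tr}\Gamma}.$$

Take $L^2$ norms over $(G,y)$. Finally, replace $u^\circ$ by $u$ at a further cost of $\gamma$. ∎

**Lemma B.2 (Rank-$k$ repair).** *Let $f=\sqrt2\cos$, $\beta\in(0,1/2)$, $\delta=\beta\,8^{-1/\beta}/\mathrm e$ and $\ell=\lceil\beta n\rceil$. Fix $k\ge2$. Let $P_0$ be the Taylor polynomial of $f$ at $0$ through degree $\ell-1$, and let*

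$$\mathcal V=\operatorname{span}\{P_0,x^\ell,\dots,x^{\ell+k-2}\}.$$

*Let $n$ be large, and suppose that fewer than $k$ of the points $\omega_1,\dots,\omega_M\in[-20n,20n]$ have modulus above $\delta n$. Then some $P\in\mathcal V$ satisfies*

$$\max_i|P(\omega_i)-f(\omega_i)|\le4^{-n},\qquad\max_j|P^{(j)}(0)|\le2^n.$$

*Proof.* Let $x_1,\dots,x_h$, with $h\le k-1$, be the distinct points of modulus above $\delta n$. Let $P$ interpolate $f$ at these points and at $0$ with multiplicity $\ell$. By Lemma C.4,

$$P(x)=P_0(x)+\sum_{i=0}^{h-1}c_i\,x^\ell\prod_{j=1}^i(x-x_j),\qquad|c_i|\le\frac{\sqrt2}{(\ell+i)!}.$$

Hence $P\in\mathcal V$. It has no error at $x_1,\dots,x_h$. For $|x|\le\delta n$, the remainder formula and $\ell!\ge(\ell/\mathrm e)^\ell$ give

$$|P(x)-f(x)|\le\frac{\sqrt2\,(\delta n)^\ell(21n)^k}{\ell!}\le\sqrt2\,8^{-n}(21n)^k\le4^{-n}.$$

For $j<\ell$ we have $|P^{(j)}(0)|\le\sqrt2$. Every coefficient of $P-P_0$ has modulus at most $\sqrt2\,k(21n)^k/\ell!$. Since $j!\le\ell!\,(\ell+k)^k$ for $j\le\ell+k$, the remaining derivatives at $0$ are at most $n^{O(k)}\le2^n$ in modulus. ∎

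**Lemma B.3 (From phase noise to Gaussian noise).** *Let $f=\sqrt2\cos$ and $\tau=n^{-1/2}$, with $n$ large. There is an efficient randomized map from angles $b$ to reals $\xi$ with the following property. For every $\omega\in\mathbb R$, if $b=\omega+e\bmod2\pi$ with $e\sim\mathcal N(0,n^{-4})$, then the law of $\xi$ is within $2^{-n}$ of $\mathcal N(f(\omega),\tau^2)$ in TV.*

*Proof.* We cancel the real noise $e$ by adding imaginary noise. Draw an independent $e'\sim\mathcal N(0,n^{-4})$ and write

$$f(b+\mathrm ie')=f_1+\mathrm i\tau f_2,\qquad f_1,f_2\in\mathbb R .$$

Draw $g\sim\mathcal N(0,1)$ and accept it with probability $\max\{0,\cos(f_2g)\}$. Repeat this draw up to $2n$ times. Output $f_1+\tau g$ for the first accepted $g$, or $0$ if none is accepted.

For the analysis, define

$$F(x,w)=(2\pi\tau^2)^{-1/2}\exp\Big(-\frac{(x-f(w))^2}{2\tau^2}\Big),$$

which is entire and $2\pi$-periodic in $w$. Under the substitution $x=f_1+\tau g$, the signed measure $\operatorname{Re}F(x,b+\mathrm ie')\,dx$ becomes

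$$\exp(f_2^2/2)\cos(f_2g)\,\varphi(g)\,dg,\tag{6}$$

where $\varphi$ is the standard Gaussian density. This measure has total mass $1$, and an accepted $g$ is distributed as its normalized positive part.

The event $|e+\mathrm ie'|\le2n^{-3/2}$ has probability $1-\exp(-2n)$. On it, $|f_2|\le\sqrt2\sinh(|e'|)/\tau\le3/n$. Then (6) is nonnegative for $|g|\le n/2$, so its negative part has mass $O(\exp(-n^2/8))$. Each draw is accepted with probability at least $\exp(-f_2^2/2)\ge1/2$. Given $(e,e')$ in this event, the output law is therefore within $O(4^{-n})$ of $\operatorname{Re}F(x,\omega+e+\mathrm ie')\,dx$ in total variation norm.

Conditioned on the event, $e+\mathrm ie'$ is bounded and rotation invariant. By the mean value property, the average of $F(x,\omega+e+\mathrm ie')$ is exactly $F(x,\omega)$, the density of $\mathcal N(f(\omega),\tau^2)$. The total error is $O(4^{-n})+\exp(-2n)\le2^{-n}$. ∎

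## C Auxiliary Lemmas

**Lemma C.1 (Gaussian matrices; classical).** *For a standard Gaussian $G\in\mathbb R^{N\times m}$ and $u\ge0$, we have $\Pr(\|G\|>\sqrt N+\sqrt m+u)\le\exp(-u^2/2)$. If $N>m+1$, then $\mathbb E(G^\top G)^{-1}=I_m/(N-m-1)$.*

**Lemma C.2 (Talagrand, 1996).** *If $\pi^\circ$ is Gaussian with covariance $\Gamma$, then every law $\pi$ satisfies $W_2^2(\pi,\pi^\circ)\le2\|\Gamma\|\,\mathrm{KL}(\pi\|\pi^\circ)$.*

**Lemma C.3 (Warren, 1968; Goldberg and Jerrum, 1995).** *For an absolute constant $c$, any $J\ge1$ real polynomials of degree at most $3$ in $p$ variables realize at most $(cJ)^p$ sign vectors in $\{-1,0,1\}^J$.*

**Lemma C.4 (Hermite interpolation; classical).** *Let $f$ and all its derivatives be bounded by $A$ on $\mathbb R$. For real nodes $x_1,\dots,x_p$, with repetitions allowed, the Hermite interpolant of degree less than $p$ has the form*

$$P(x)=\sum_{i=0}^{p-1}c_i\prod_{j=1}^i(x-x_j),\qquad|c_i|\le\frac A{i!},$$

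*where $c_i$ is the divided difference of $f$ at $x_1,\dots,x_{i+1}$. For all real $x$,*

$$|f(x)-P(x)|\le\frac A{p!}\prod_{j=1}^p|x-x_j| .$$
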